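# Lifted Gomory Cuts and the Complexity of Finite Cutting Plane Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols, Kis and Molinaro lifted the Gomory function using a bound on the basic variable, and found that the resulting cuts are split cuts. We show that other liftings of this function encode any rational polytope without integer points, so that every finite derivation must remove a whole copy of the polytope with a single cut. This has two consequences. First, if a family of disjunctions is closed under integral affine substitutions and derives all extreme liftings in finitely many rounds, then one round already gives the mixed integer hull of every rational polytope. Second, consider cutting plane proofs in the original variables, with a sound inference rule that can be checked in polynomial time, steps of polynomial size, and any finite number of steps. Some such rule derives all valid inequalities of all rational mixed integer programs with integer variables in $\{0,\dots,u\}$ if and only if $u\le 2$ or NP = coNP. The negative part holds for a single row.

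**Keywords:** Gomory function, lifting, wedge inequality, disjunctive cut, finite convergence, cutting plane proof

## 1 Introduction

Cornuéjols, Kis and Molinaro [13] used an upper bound on the basic variable of a tableau row to lift the Gomory function in a continuum of ways. Their wedge inequalities connect the Gomory mixed integer cut to the lopsided cut of Balas and Qualizza [5]. All of them are extreme, and all of them turn out to be split cuts. Without the bound, the Gomory mixed integer cut is the only minimal lifting [10]. This raises the question of which cutting planes are needed to derive *all* the liftings that the bound makes possible.

We show that this one-row question contains the general problem of finite convergence in mixed integer programming. Theorem 1 places a sequence of copies of a given polytope without integer points inside the linear relaxation of one row. All copies violate a lifted Gomory inequality, and a valid inequality can cut into a copy only if it removes the preceding copy entirely. We use this to prove two results.

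- **Finite rank forces rank one** (Theorem 2). Take a family of disjunctions that is closed under integral affine substitutions. It gives finite rank to all extreme liftings on rational rows with bounded integer variables if and only if its first closure is the mixed integer hull of every rational polyhedron with bounded integer variables.
- **A threshold between three and four values** (Theorem 3). Allow any sound inference rule that can be checked in polynomial time, and any finite number of steps, each of polynomial size. For rational programs with integer variables in $\{0,1,2\}$, one explicit rule derives every valid inequality. For integer variables in $\{0,1,2,3\}$, no rule does so unless NP = coNP, even for lifted Gomory inequalities on one row.

These results concern exact derivations in the original variables, where each cut is valid for the mixed integer points that satisfy its premises. They do not restrict branch-and-cut, binary expansions, convergence in the limit, or the discretization of continuous variables used in [12].

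For mixed 0,1 programs, finite convergence follows from the sequential convexification theorem of Balas [4]. Cook, Kannan and Schrijver [12] showed that split cuts fail for general integer variables. Further inequalities of infinite rank were found for split cuts [6, 18], multi-branch split cuts [15] and lattice-free sets of bounded max-facet-width [1]. These examples use several rows, and each addresses a particular family of cuts. The closest work is that of Del Pia [16], who characterized the inequalities of finite rank for a given polyhedron and a given family of lattice-free polyhedra containing the splits. Finitely convergent schemes are known [8, 14, 17, 21], but they rely on disjunctions that may be very large or hard to verify. Our results show that, in the models above, this cannot be avoided.

Several ingredients are borrowed. The convexity argument at the end of Section 3 goes back to [12] and is also used in [15, 16]. Aggregation of equations is classical [7], and was used in [19] to obtain hard pairs of inequalities. Lemma 6 follows the approach of [2]. Bounding the size of the steps rather than their number is in the spirit of [11].

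## 2 Setup

Fix a rational $f\in(0,1)$. The infinite model of [13] is

$$
x=f+\sum_{r\in\mathbb R} r s_r+\sum_{r\in\mathbb R} r y_r,\qquad x\in\mathbb Z,\ x\le 1,\quad s_r\ge0,\quad y_r\in\mathbb Z_+, \tag{IP}
$$

where $(s,y)$ has finite support. Let $B(f)$ be the same model with $x\in\{0,1\}$. A pair of functions $(\psi',\pi')$ is *valid* for a model if all its solutions satisfy $\sum_r\psi'(r)s_r+\sum_r\pi'(r)y_r\ge1$. A valid pair is *extreme* if it is not the average of two distinct valid pairs. The Gomory function is

$$\psi(r)=\max\Big\{\frac r{1-f},\,-\frac rf\Big\}.$$

We call $\pi$ an *extreme lifting* if $(\psi,\pi)$ is valid for IP and extreme for $B(f)$, and hence also extreme for IP. The wedge functions of [13] are extreme liftings.

A finite list of rays $r_1,\dots,r_n$ defines the *row*

$$x=f+s^+-s^-+\sum_{j=1}^n r_jy_j .$$

Its points are written $(x,s^+,s^-,y)$, and we always require $s^+,s^-\ge0$. Let $X$ be the set of solutions with $x\in\mathbb Z$, $x\le1$ and $y\in\mathbb Z^n_+$. For a positive integer $u$, let $LP_u$ be the set of real solutions with $0\le x\le1$ and $0\le y_j\le u$, and let $X_u=X\cap LP_u$.

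A *lifted inequality* is an inequality

$$
\Psi:=\frac{s^+}{1-f}+\frac{s^-}{f}+\sum_{j=1}^n\pi_jy_j\ \ge\ 1 \tag{1}
$$

that is valid for $X$. It is *extreme* if $\pi_j=\pi(r_j)$ for some extreme lifting $\pi$. Thus the inequality uses no upper bound other than $x\le1$, while a derivation of it may use all the bounds in $LP_u$.

An affine map is *integral* if it sends integer points to integer points. For a matrix $C$ we write $\|C\|=\sum_{i,j}|C_{ij}|$.

## 3 Encoding a polytope in one row

This section proves the following theorem, on which all our lower bounds rest.

**Theorem 1.** *Let $u\ge3$ be an integer, and let $Cz=d$ be a system in $h$ variables, with integer data, that has no solution in $\{0,\dots,u\}^h$. Let $P$ be a nonempty polytope contained in $\{z\in[1,u-1]^h: Cz=d\}$. Then there are a row with $n=3+2h+8\|C\|$ rational rays, a rational lifted inequality, and an injective integral affine map $T:\mathbb R^h\to\mathbb R^n$ such that the polytopes*

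$$
P_k=\{(1,\sigma_k,\sigma_k,Tz):z\in P\},\qquad \sigma_k=\frac{1-f}3\big(1-(u-1)^{-k}\big),\qquad k=0,1,\dots
$$

*have the following properties.*

1. *$P_k\subseteq LP_u$, and every point of $P_k$ violates the lifted inequality by $(u-1)^{-k}/(3f)$.*
2. *Every convex set that contains $X_u$ and meets $P_k$ contains $P_{k+1}$.*

*The row, the inequality and $T$ can be computed in time polynomial in $\|C\|$ and the encoding length of $(C,d,u)$. Property 1 also holds for some extreme lifted inequality on the same row.*

### 3.1 Switching the equations off

We first add a variable $v$ that enforces $Cz=d$ when it is odd and relaxes these equations when it is even. Let $c_i=\sum_j|C_{ij}|$. For each equation $i$ and each $l=1,\dots,2c_i$, introduce variables $w_{il}$ and $q_{il}$. Consider the following system in $\eta=(v,z,w,q)$:

$$
\begin{aligned}
&w_{il}+v=2q_{il} &&\text{for all } i,l,\\
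&2(Cz-d)_i=\sum_{l=1}^{2c_i}(w_{il}-1) &&\text{for all } i,\\
&0\le z_j\le u,\qquad 0\le v,\,w_{il},\,q_{il}\le2 .
\end{aligned}\tag{2}
$$

For $z\in\mathbb R^h$, let $\eta(z)$ be the vector $(v,z,w,q)$ in which $v$ and all components of $w$ and $q$ equal 1. Let $\tilde P=\{z\in[0,u]^h:Cz=d\}$.

**Lemma 1.** *System (2) has no integer solution with $v=1$. For every $z\in\tilde P$, the vector $\eta(z)$ is a convex combination of integer solutions of (2).*

*Proof.* In an integer solution with $v=1$, each $w_{il}$ is odd and therefore equals 1. Then $Cz=d$, which is impossible in $\{0,\dots,u\}^h$.

For $z\in\tilde P$ we construct a random integer solution with mean $\eta(z)$. Choose $v$ uniformly from $\{0,2\}$. Choose $Z_j\in\{\lfloor z_j\rfloor,\lceil z_j\rceil\}$ with mean $z_j$. The integer $\Delta_i=(CZ-d)_i$ has mean 0 and satisfies $|\Delta_i|\le c_i$.

Given $Z$, set $w_{il}=2$ on a uniformly chosen set of $c_i+\Delta_i$ of the $2c_i$ indices $l$, and set $w_{il}=0$ on the others. Then $\sum_l(w_{il}-1)=2\Delta_i$, and each $w_{il}$ has mean 1. Finally, $q_{il}=(w_{il}+v)/2$ lies in $\{0,1,2\}$ and has mean 1. $\square$

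### 3.2 The wedge

Write (2) as $B\eta=b$, $0\le\eta\le\mu$. The nonbasic integer variables of our row are $y=(e,\eta,\bar\eta)$, where $e$ is a scalar and $\bar\eta$ has the same length as $\eta$. There are $3+2h+8\|C\|$ of them. Let $Ay=0$ denote the homogeneous system

$$B\eta=be,\qquad \eta+\bar\eta=\mu e .$$

It implies $\sum_jy_j=Ne$, where $N=1+\sum_j\mu_j$.

Let $A_1,A_2,\dots$ be the rows of $A$. Set $\Theta=3N\max_{i,j}|A_{ij}|$ and $a=\sum_i\Theta^{i-1}A_i$. Then

$$
y\in\mathbb Z^n_+,\quad \sum_jy_j<3N,\quad a\cdot y=0\qquad\Longrightarrow\qquad Ay=0. \tag{3}
$$

Indeed, $|A_i\cdot y|<\Theta$ for all $i$, whereas the first nonzero $A_i\cdot y$ would be divisible by $\Theta$.

Define the linear forms

$$
F(y)=v+\frac{6}{1-f}\,a\cdot y,\qquad G(y)=v+\frac1N\sum_jy_j+3\,a\cdot y .
$$

The rays and the coefficients of (1) are determined by

$$
\sum_jr_jy_j=\frac{1-f}3\big(F(y)+G(y)\big),\qquad \sum_j\pi_jy_j=\frac13G(y)-\frac{1-f}{3f}F(y).
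$$

All these data can be computed within the time stated in Theorem 1. Using the row to eliminate $s^-$ or $s^+$ from $\Psi$ gives the two identities

$$
3f(1-f)(\Psi-1)=3s^++(1-f)\big(G(y)-3x\big), \tag{4}
$$

$$
3f(1-f)(\Psi-1)=3s^--3f(1-x)-(1-f)F(y). \tag{5}
$$

Geometrically, (1) is the intersection cut from the wedge

$$\{(x,y):\ G(y)\le3x,\ \ 3f(1-x)+(1-f)F(y)\ge0\}.$$

As for the wedges of [13], its section at $y=0$ is the interval $[0,1]$.

**Lemma 2.** *With these rays and coefficients, (1) is valid for $X$.*

*Proof.* Take a point of $X$ and let $t=1-x\in\mathbb Z_+$. By (4) we may assume $G(y)<3x$, that is,

$$
v+\frac1N\sum_jy_j+3\,a\cdot y+3t<3. \tag{6}
$$

In particular, the integer $a\cdot y$ is at most 0. By (5) it suffices to prove

$$
3ft+(1-f)v+6\,a\cdot y\le0. \tag{7}
$$

If $a\cdot y\le-1$, then (6) gives $v+3t<3+3|a\cdot y|\le6|a\cdot y|$, and (7) follows.

If $a\cdot y=0$, then (6) gives $t=0$ and $\sum_jy_j<3N$. By (3) we have $Ay=0$, so (6) becomes $v+e\le2$. The equations $Ay=0$ also give $v\le2e$. Hence $v\ge1$ would force $e=v=1$, and $\eta$ would be an integer solution of (2) with $v=1$. Lemma 1 excludes this. So $v=0$ and (7) holds. $\square$

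Define the affine maps

$$
Y(\eta)=(1,\eta,\mu-\eta),\qquad \Phi(\eta)=\Big(1,\ \frac{1-f}3(2-v),\ \frac{1-f}3\,v,\ Y(\eta)\Big),\qquad Tz=Y(\eta(z)).
$$

The map $T$ is injective and integral. If $\eta$ solves (2), then $F=v$ and $G=v+1$ at $Y(\eta)$. It follows that $\Phi(\eta)$ satisfies the row and, by (5), satisfies (1) with equality.

Let $W$ be the image under $\Phi$ of the integer solutions of (2). Then $W\subseteq X_u$, and Lemma 1 gives

$$
\Big(1,\frac{1-f}3,\frac{1-f}3,Tz\Big)\in\operatorname{conv}W\qquad\text{for all } z\in\tilde P. \tag{8}
$$

### 3.3 Extremality

**Lemma 3.** *Some extreme lifted inequality on this row holds with equality on $W$.*

*Proof.* If $(\psi,\pi)$ is valid for $B(f)$, the solution $x=y_r=s_{1-f-r}=1$ shows that

$$
\pi(r)\ge1-\psi(1-f-r),\qquad\text{and in particular}\qquad \pi(1)\ge0. \tag{9}
$$

Let $V$ be the set of functions $\pi\le\psi$ such that $\pi(1)=0$, the pair $(\psi,\pi)$ is valid for IP, and the resulting lifted inequality is tight on $W$. By (9) and Tychonoff's theorem, $V$ is compact in the product topology.

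To see that $V$ is nonempty, let $\pi^0(r)$ be the least of the following numbers: $\psi(r)$, the coefficients $\pi_j$ with $r_j=r$, and 0 if $r=1$. Take a solution of IP. Transfer each $s_r$ to $s^+$ or $s^-$, scaled by $|r|$. Depending on which number defines $\pi^0(r)$, transfer $y_r$ in the same way, add it to $y_j$, or subtract it from $x$. This gives a point of $X$ at which $\Psi$ equals the original left-hand side. By Lemma 2, $(\psi,\pi^0)$ is valid for IP. It is tight on $W$ because $\pi^0(r_j)\le\pi_j$, and $\pi^0(1)=0$ by (9).

Well-order $\mathbb R$ and minimize the values $\pi(r)$ over $V$ one after another, taking intersections at limit stages. By compactness this yields a lexicographically least element $\pi^*$ of $V$.

Suppose that $(\psi,\pi^*)$ is the average of pairs $(\psi^1,\pi^1)$ and $(\psi^2,\pi^2)$ that are valid for $B(f)$. By [13, Lemma 2], validity implies $\psi^i\ge\psi$, so $\psi^1=\psi^2=\psi$. By [13, Lemma 5], the pairs $(\psi,\rho^i)$ with $\rho^i=\min\{\psi,\pi^i\}$ are also valid for $B(f)$.

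The average of $\rho^1$ and $\rho^2$ is at most $\pi^*$, so (9) gives $\rho^i(1)=0$. Hence $(\psi,\rho^i)$ is valid for IP: adding $1-x$ to the integer variable with ray 1 turns a solution of IP into one of $B(f)$ without changing the left-hand side. Both pairs must then be tight on $W$, so $\rho^1,\rho^2\in V$.

Suppose that there is a first $r$ at which $\rho^1$ or $\rho^2$ differs from $\pi^*$. Both values at $r$ are at least $\pi^*(r)$ by the choice of $\pi^*$, and their average is at most $\pi^*(r)$, a contradiction. Thus $\pi^i\ge\rho^i=\pi^*$ for $i=1,2$, which gives $\pi^1=\pi^2=\pi^*$. $\square$

### 3.4 Proof of Theorem 1

Let $\kappa=1/(u-1)$. The point of $P_k$ corresponding to $z\in P$ is obtained from the point in (8) by decreasing both $s^+$ and $s^-$ by $(1-f)\kappa^k/3$. It remains in $LP_u$. For any lifted inequality that is tight on $W$, the left-hand side drops from 1 to $1-\kappa^k/(3f)$. This proves Property 1, both for the inequality of Lemma 2 and for that of Lemma 3.

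Now let $K\supseteq X_u$ be convex, and suppose that it contains $(1,\sigma_k,\sigma_k,Tz^0)$ with $z^0\in P$. For $z\in P$, put

$$z'=\frac{z-\kappa z^0}{1-\kappa}.$$

Then $Cz'=d$, and $z'\ge0$ because $z_j\ge1\ge\kappa z^0_j$. The same argument applied to $u-z_j$ and $u-z^0_j$ gives $z'_j\le u$. So $z'\in\tilde P$, and by (8) the set $K$ contains

$$
\kappa\,(1,\sigma_k,\sigma_k,Tz^0)+(1-\kappa)\Big(1,\frac{1-f}3,\frac{1-f}3,Tz'\Big)=(1,\sigma_{k+1},\sigma_{k+1},Tz).
$$

This proves Property 2. $\square$

## 4 Disjunctive cuts

A *disjunction* in $\mathbb R^m$ is a set $D$ with $\mathbb Z^m\subseteq D\subseteq\mathbb R^m$. A family $\mathcal D$ specifies a collection $\mathcal D_m$ of disjunctions for each $m$. For a closed convex set $Q$ with $m$ integer and $p$ continuous variables, let

$$
\mathcal D(Q)=Q\cap\bigcap_{D\in\mathcal D_m}\overline{\operatorname{conv}}\big(Q\cap(D\times\mathbb R^p)\big).
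$$

An inequality has *finite rank* on $Q$ if it is valid for some iterate $\mathcal D^k(Q)$. We write $Q_I$ for the convex hull of the mixed integer points of $Q$.

The family is *closed under substitution* if the preimage of a member under an integral affine map is always a member or the whole space. Examples are the split disjunctions, the intersections of at most $t$ of them, and the disjunctions that are unions of at most $k$ convex sets.

**Theorem 2.** *For a family $\mathcal D$ that is closed under substitution, the following are equivalent.*

1. *For every row with rational rays and every $u$, every extreme lifted inequality has finite rank on $LP_u$.*
2. *Every nonempty rational polytope without integer points is disjoint from a single member of $\mathcal D$.*
3. *$\mathcal D(Q)=Q_I$ for every rational polyhedron $Q$ whose integer variables are bounded.*

We first show that Theorem 1 applies to every rational polytope without integer points.

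**Lemma 4.** *Let $R$ be a nonempty rational polytope without integer points. There is an integral affine map $\iota$ such that $P=\iota(R)$ satisfies the hypotheses of Theorem 1 for some $(C,d,u)$, with $h+\|C\|$ polynomial in the encoding length of $R$.*

*Proof.* Write $R=\{\xi:H\xi\le g\}$ with integer data. Choose an integer $M$ such that $\xi_j+M\ge1$ on $R$ for all $j$. Let $\ell$ be the largest bit length of the numbers $2|H_{ij}|$. The coordinates of $\iota(\xi)$ are

$$
z_{jl}=2^l(\xi_j+M)\quad(0\le l\le\ell),\qquad z'_i=2(g-H\xi)_i+1 .
$$

On $R$ they all lie in $[1,u-1]$ if $u$ is large enough.

The image of $\iota$ is described by the equations $z_{j,l+1}=2z_{jl}$ together with one equation for each $z'_i$. Using the binary expansions of the $2|H_{ij}|$, the latter can be written with coefficients $0,\pm1$. An integer solution of these equations equals $\iota(\xi)$ for an integer vector $\xi$. If it is nonnegative, then $H\xi\le g$, which is impossible. $\square$

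**Lemma 5.** *In the setting of Theorem 1, let $\mathcal D$ be any family such that every $D\in\mathcal D_{n+1}$ contains a point $(x,y)=(1,Tz)$ with $z\in P$. Then the lifted inequalities of Theorem 1 have infinite rank on $LP_u$.*

*Proof.* Let $Q_k=\mathcal D^k(LP_u)$. By Property 1, it suffices to show $P_k\subseteq Q_k$ for all $k$, and this holds for $k=0$. Assume it for $k$. For each $D\in\mathcal D_{n+1}$, the convex hull of the points of $Q_k$ with $(x,y)\in D$ contains $X_u$ and meets $P_k$. The same is true of $Q_k$ itself. By Property 2, all these sets contain $P_{k+1}$, and therefore so does $Q_{k+1}$. $\square$

*Proof of Theorem 2.* Assume statement 1, and let $R$ be a nonempty rational polytope without integer points. Apply Lemma 4 and Theorem 1. By Lemma 5, some $D\in\mathcal D_{n+1}$ misses the image of $R$ under the integral affine map $\xi\mapsto(1,T\iota(\xi))$. The preimage of $D$ is disjoint from $R$, so it is not the whole space and belongs to $\mathcal D$. This proves statement 2.

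Assume statement 2. Let $Q$ be as in statement 3 and take $q\in Q\setminus Q_I$. Since $Q_I$ is a polyhedron, there is a closed rational halfspace $H$ that is disjoint from $Q_I$ and contains $q$ in its interior. The projection of $Q\cap H$ onto the integer variables is a nonempty rational polytope without integer points. Let $D$ be a member of $\mathcal D$ disjoint from it. Then $Q\cap(D\times\mathbb R^p)$ misses $H$, so $q\notin\mathcal D(Q)$. This proves statement 3.

Statement 3 applied to $LP_u$ gives statement 1. $\square$

The wedges of [13] can be replaced by split disjunctions, which have two terms. For general liftings, the number of terms must grow linearly with the number of rays, however many rounds are allowed.

**Corollary 1.** *Every lifted inequality on $n$ rays follows in one round from a disjunction that is a union of $n+3$ convex sets. For every $k\ge2$, there are an integer $u$ and an extreme lifted inequality on $O(k)$ rational rays that has infinite rank on $LP_u$ with respect to all disjunctions that are unions of at most $k$ convex sets.*

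*Proof.* For the first statement, use the terms $x\ge2$ and $y_j\le-1$ for $j=1,\dots,n$, together with

$$
\frac{x-f-r\cdot y}{1-f}+\pi\cdot y\ge1,\qquad -\frac{x-f-r\cdot y}{f}+\pi\cdot y\ge1 .
$$

They cover $\mathbb Z^{n+1}$ because (1) is valid for $X$. The first $n+1$ terms miss $LP_u$, and each of the last two implies (1) on $LP_u$.

For the second statement, choose $m$ with $k<2^m\le2k$. For $\omega\in\{0,1\}^m$, let

$$\lambda_\omega(\xi)=\sum_{i:\,\omega_i=0}\xi_i+\sum_{i:\,\omega_i=1}(1-\xi_i).$$

Let $R=\{\xi\in[0,1]^m:\lambda_\omega(\xi)\ge\frac12\text{ for all }\omega\}$ be the cropped cube of [9]. It contains the midpoint of any two distinct points of $\{0,1\}^m$.

Define $\iota$ by $z_i=\xi_i+1$ and $z_\omega=4\lambda_\omega(\xi)-1$, and take $u=4m$. On $R$, all coordinates lie in $[1,u-1]$. The image of $\iota$ is described by one equation for $\omega=0$ and, for each $\omega\ne0$, one equation

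$$z_\omega=z_{\omega'}+12-8z_i,$$

where $\omega'$ is obtained from $\omega$ by changing some entry $\omega_i=1$ to 0. Hence $h+\|C\|=O(k)$. There is no nonnegative integer solution: for integer $\xi$, the vector $\omega$ with $\omega_i=1$ exactly when $\xi_i\ge1$ has $z_\omega<0$. So Theorem 1 applies to $P=\iota(R)$.

In a disjunction with at most $k$ convex terms, some term contains $(1,T\iota(\xi))$ for two distinct $\xi\in\{0,1\}^m$. It then contains the midpoint of these two points, and Lemma 5 applies. $\square$

The leaves of a branch-and-bound tree also form a disjunction. Gläser and Pfetsch [20] constructed rational polytopes without integer points, of growing dimension and encoding length $L$, for which every branch-and-bound proof of infeasibility using general split disjunctions has $2^{L^{\Omega(1)}}$ leaves.

**Corollary 2.** *There is a constant $c>0$ with the following property. For infinitely many $n$, there are an integer $u$ and an extreme lifted inequality on $n$ rational rays that has infinite rank on $LP_u$ with respect to all trees that branch on split disjunctions and have at most $2^{n^c}$ leaves.*

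*Proof.* Apply Lemma 4 and Theorem 1 to a polytope $R$ from [20]. Then $n$ is polynomial in $L$. If the leaves of a tree miss $\{(1,T\iota(\xi)):\xi\in R\}$, substituting this map into its splits gives a branch-and-bound proof for $R$ with no more leaves. For small enough $c$, a tree with at most $2^{n^c}$ leaves cannot do this. Now apply Lemma 5. $\square$

## 5 Cutting plane proofs

We now drop the assumption that cuts come from disjunctions. A *step* is a string that lists integer and continuous variables, finitely many rational linear inequalities called *premises*, one further rational inequality called the *conclusion*, and an arbitrary certificate. A *rule* is a set of steps that can be recognized in polynomial time and is *sound*: in each of its steps, every mixed integer point satisfying the premises also satisfies the conclusion.

A *derivation* of an inequality from a linear system is a finite sequence of steps of the rule, in the variables of the system. Each premise must be a constraint of the system or an earlier conclusion, and the last conclusion must be the given inequality.

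Consider a class of pairs, each consisting of a system and an inequality valid for its mixed integer points. A rule *has short steps* for the class if every pair has a derivation in which the length of each step is bounded by a fixed polynomial in the encoding length of the pair. The number of steps is unrestricted.

**Theorem 3.** *For each fixed integer $u\ge1$, the following are equivalent.*

1. *Some rule has short steps for all rational valid inequalities of all rational systems whose constraints confine every integer variable to $[0,u]$.*
2. *Some rule has short steps for all rational lifted inequalities on the systems $LP_u$ with rational rays.*
3. *$u\le2$ or* NP = coNP.

Statement 1 contains statement 2. The validity of an inequality for a rational mixed integer set is a problem in coNP. If NP = coNP, it has polynomial certificates, and statement 1 holds with derivations of a single step. It remains to prove statement 1 for $u\le2$, and to show that statement 2 with $u\ge3$ implies NP = coNP.

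The threshold has a simple explanation. The values 0 and $u$ define faces of the box, and these can be treated by induction. The remaining integer points form a single point when $u=2$, and a translate of $\{0,1\}^m$ when $u=3$.

### 5.1 Three values

Let $\xi\in\mathbb R^m$ denote the integer variables. For $J\subseteq\{1,\dots,m\}$, consider the disjunction

$$
D_J=\bigcup_{j\in J}\big(\{\xi_j\le0\}\cup\{\xi_j\ge2\}\big)\ \cup\ \{\xi_j=1\text{ for all }j\in J\}.
$$

Our rule accepts a step with certificate $J$ if the premises imply the conclusion on each of these $2|J|+1$ terms. It is sound, and it can be checked by linear programming.

**Proposition 1.** *This rule has short steps for all rational inequalities valid for $Q_I$, where $Q\subseteq[0,2]^m\times\mathbb R^p$ ranges over rational polyhedra. Moreover, $m$ rounds of the disjunctions $D_J$ give $Q_I$.*

*Proof.* Let $\alpha\cdot\xi+\beta\cdot s\ge\gamma$ be valid for $Q_I$. If $Q_I=\emptyset$, we take this inequality to be $0\ge1$, from which any other follows in one more step with $J=\emptyset$.

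For $z\in\{0,1,2\}^m$, define

$$
J(z)=\{j:z_j=1\},\qquad \delta_z(\xi)=\sum_{j:\,z_j=0}\xi_j+\sum_{j:\,z_j=2}(2-\xi_j),
$$

and let $Q_z$ be the set of points of $Q$ with $\xi_j=1$ for all $j\in J(z)$. We claim that there is a number $M\ge0$ of polynomial encoding length such that, for every $z$, the inequality

$$
\alpha\cdot\xi+\beta\cdot s+M\delta_z(\xi)\ge\gamma \tag{$I_z$}
$$

is valid for $Q_z$.

A nonempty $Q_z$ is generated by points and directions of polynomial encoding length [23, Theorem 10.2]. Each direction has the form $(0,s)$ and satisfies $\beta\cdot s\ge0$, since either $\beta=0$ or we can follow that direction from a mixed integer point of $Q$. At a generating point with $\delta_z=0$ we have $\xi=z$, so $(I_z)$ holds. At any other generating point, $\delta_z$ is positive, and both $\delta_z$ and $\gamma-\alpha\cdot\xi-\beta\cdot s$ have polynomial encoding length. A large enough power of two with polynomially many bits therefore serves as $M$ for all $z$.

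We derive the inequalities $(I_z)$ in order of increasing $|J(z)|$, using $D_{J(z)}$ for $(I_z)$. On the last term of the disjunction, $(I_z)$ follows from the constraints of $Q$ by the claim. On the term $\xi_j\le0$, it follows from $(I_{z'})$, where $z'$ is $z$ with $z_j$ changed to 0, because $\delta_{z'}=\delta_z+\xi_j\le\delta_z$ there. The term $\xi_j\ge2$ is symmetric.

Each step uses the constraints of $Q$ and at most $2m$ earlier conclusions, so it has polynomial length. By induction, $(I_z)$ is valid after $|J(z)|$ rounds. For $z=(1,\dots,1)$ it is the given inequality. Since $Q_I$ is a rational polyhedron, both statements follow. $\square$

### 5.2 Four values

To apply Theorem 1 with $u=3$, we need the following hardness result.

**Lemma 6.** *There is a polynomial-time map from Boolean formulas to integer systems $Cz=d$, where $C$ has entries $0,\pm1$, with the following properties. If the formula is satisfiable, the system has a solution in $\{1,2\}^h$. Otherwise it has no solution in $\{0,1,2,3\}^h$.*

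*Proof.* We use the hardness of Label Cover, which follows from the PCP theorem [3] and the parallel repetition theorem [22]. There is a fixed finite set $\Sigma$ such that a formula can be mapped in polynomial time to a bipartite graph with a function $\phi_{ij}:\Sigma\to\Sigma$ on each edge $(i,j)$. A labeling $\ell$ of the vertices satisfies the edge if $\phi_{ij}(\ell(i))=\ell(j)$. For a satisfiable formula, some labeling satisfies all edges. For an unsatisfiable formula, every labeling satisfies at most one third of them.

Introduce a variable $\xi_{i,S}$ for every vertex $i$ and every $S\subseteq\Sigma$. For all vertices $i$, sets $S$, edges $(i,j)$ and labels $\lambda$, impose

$$
\xi_{i,\Sigma}=1,\qquad \xi_{i,S}=\sum_{\lambda\in S}\xi_{i,\{\lambda\}},\qquad \xi_{j,\{\lambda\}}=\xi_{i,\phi_{ij}^{-1}(\lambda)} .
$$

A labeling that satisfies all edges gives a 0,1 solution, with $\xi_{i,S}=1$ exactly when $\ell(i)\in S$.

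Conversely, take a solution with entries in $\{-1,0,1,2\}$, and let $S_i=\{\lambda:\xi_{i,\{\lambda\}}\ge1\}$. Then $1\le|S_i|\le\xi_{i,S_i}\le2$. For each edge $(i,j)$, every label in $S_j$ has a preimage under $\phi_{ij}$ in $S_i$. Choosing each label $\ell(i)$ independently and uniformly from $S_i$ thus satisfies each edge with probability at least $1/2$. Hence the formula is satisfiable.

Substituting $z=\xi+\mathbf 1$ completes the proof. $\square$

*End of the proof of Theorem 3.* Let $u\ge3$, and assume that a rule satisfies statement 2. Given a formula, construct the system of Lemma 6 and let

$$P=\{z\in[1,2]^h:Cz=d\}.$$

If $P$ is empty, linear programming shows that the formula is unsatisfiable. So assume $P\ne\emptyset$.

Let $T$ be the map of Section 3.2, constructed with upper bound 3. Its definition does not depend on whether the system has an integer solution. For real $\sigma$, let $P(\sigma)=\{(1,\sigma,\sigma,Tz):z\in P\}$. Call a step of the rule, in the variables of the row, *decisive* if there is a $\sigma$ such that all its premises hold at every point of $P(\sigma)$ and its conclusion fails at every point of $P(\sigma)$.

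**Claim 1.** *Decisive steps can be recognized in polynomial time. If one exists, the formula is unsatisfiable.*

*Proof.* On $P(\sigma)$, the left-hand side of an inequality is a multiple of $\sigma$ plus an affine function of $z$. We can minimize and maximize that function over $P$ by linear programming. Being decisive then amounts to the solvability of a system of weak and strict linear inequalities in the single variable $\sigma$.

If the formula is satisfiable, $P$ contains an integer point. Then every $P(\sigma)$ contains a mixed integer point, and a decisive step would contradict soundness. $\square$

**Claim 2.** *If the formula is unsatisfiable, there is a decisive step of polynomial length.*

*Proof.* Theorem 1, with upper bound 3, gives a row and a lifted inequality of polynomial encoding length. Take a derivation of this inequality from $LP_u$ with short steps.

Call an inequality *deep* if it is violated at some point of $P_k$ for infinitely many $k$. By Property 1, the lifted inequality is deep and no constraint of $LP_u\supseteq LP_3$ is deep. Consider the first step whose conclusion is deep. Its premises hold on $P_k$ for all large $k$.

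By soundness, the convex set $H$ defined by the conclusion contains $X_u\supseteq X_3$. Choose a large $k$ with $P_{k+1}\not\subseteq H$. Property 2 gives $H\cap P_k=\emptyset$. So the step is decisive, with $\sigma=\sigma_k$. $\square$

By the two claims, unsatisfiability has certificates of polynomial length that can be checked in polynomial time. Hence NP = coNP, and Theorem 3 is proved. $\square$

Theorem 3 limits the size of the coefficients in a derivation. For closure operations with two natural properties, no such limit is needed.

**Corollary 3.** *Let $\Gamma$ assign to each closed convex set a closed convex subset that contains all its mixed integer points. Assume that $\Gamma$ is monotone under inclusion and commutes with translations of the continuous variables. Assume also that, for every row with rational rays, every extreme lifted inequality is valid for some iterate $\Gamma^k(LP_3)$. Then deciding whether $\Gamma(Q)=\emptyset$ for a rational polytope $Q$ is coNP-hard. In particular, this problem is not in* NP *unless* NP = coNP.

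*Proof.* Map a formula to the polytope $P_0=P(0)$ defined above. If the formula is satisfiable, $P_0$ contains a mixed integer point, so $\Gamma(P_0)\ne\emptyset$.

Suppose that the formula is unsatisfiable and $\Gamma(P_0)\ne\emptyset$. Each $P_k$ is a translate of $P_0$ in the continuous variables, so $\Gamma(P_k)$ is a nonempty subset of $P_k$. If $\Gamma^k(LP_3)$ contains $P_k$, then $\Gamma^{k+1}(LP_3)$ meets $P_k$ by monotonicity, and it contains $P_{k+1}$ by Property 2. By induction, the extreme lifted inequality of Theorem 1 is valid for no iterate, a contradiction. Hence $\Gamma(P_0)=\emptyset$ exactly when the formula is unsatisfiable. $\square$
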